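# Graph Propagation under Node-Value Updates at Square-Root-of-Degree Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maintaining the Friedkin–Johnsen equilibrium, or equivalently a personalized PageRank propagation, to entrywise error $\tau$ while node values change on a fixed weighted undirected graph. On a $d$-regular graph with self-confidence $\alpha$, residual push pays $d|\Delta|/(\alpha\tau)$ for an update of size $\Delta$, and this is tight for push. We give a randomized algorithm that, after one preprocessing step, pays $\widetilde O(1+\sqrt d\,|\Delta|/\tau)$ amortized on any oblivious update sequence. The same two savings hold node by node on every weighted graph: each degree is replaced by its square root, and $1/\alpha$ remains only inside logarithms. The square root is necessary for every algorithm that keeps nearly linear memory between updates. On graphs of bounded arboricity, a variant of the algorithm has optimal amortized cost among all algorithms, up to logarithmic factors, at every node and for all weights and all $\alpha$.

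## 1 Introduction

Many graph learning pipelines smooth node values over a network and must later revise the result because some values were corrected or withdrawn. A standard model of this smoothing is due to Friedkin & Johnsen (1990). Given innate opinions $s$, a random-walk matrix $P$ and a self-confidence $\alpha\in(0,1)$, the equilibrium solves

$$z^*=\alpha s+(1-\alpha)Pz^*,\qquad\text{that is,}\qquad z^*=Ks,\quad K:=\alpha\bigl(I-(1-\alpha)P\bigr)^{-1}.$$

The task is to keep a vector $q$ with $\|q-z^*\|_\infty\le\tau$ under point updates $s_i\leftarrow s_i+\Delta$.

Anonymous (2026) analyzes residual push for this task. Let $k_v$ be the number of neighbors of $v$. Theorem 5.1 of that paper charges $h_i|\Delta|/\tau$ to an update at $i$, where

$$h_i=\frac1\alpha\sum_v K_{vi}\,k_v ,$$

and its Theorem 4.1 shows that push can really perform this much work. That leaves open whether the cost belongs to the problem or only to the algorithm.

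**Our Contribution.** We show that it belongs to the algorithm. Our main result, Theorem 5.1, replaces $h_i$, up to logarithmic factors, by

$$g_i:=\sum_v K_{vi}\sqrt{k_v}$$

on every weighted undirected graph. With $n$ nodes and $m$ edges, the average charge falls from $2m/(\alpha n)$ to at most $\sqrt{2m/n}$. On graphs of arboricity $A$, Theorem 6.1 gives the alternative charge $A\nu_i$, where $\nu_i:=\sum_vK_{vi}$.

Section 4 gives two lower bounds that are not tied to push. Every algorithm must pay $\Omega(\nu_i)$ at every node of every graph. On $d$-regular graphs with $\alpha=1/2$, every algorithm that retains $\widetilde O(n)$ bits between updates must pay $\widetilde\Omega(\sqrt d)$. Our algorithm meets that memory restriction on these graphs.

The table compares costs for a change with $|\Delta|\ge\tau$ on an unweighted $d$-regular graph. We write $X=|\Delta|/\tau$. The static methods are charged for a single change only.

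| Method | Setting | Cost |
|---|---|---|
| Anonymous (2026) | dynamic, weighted | $O(dX/\alpha)$ |
| Cui et al. (2026); Zhou (2026) | static | $\widetilde O(dX/\sqrt\alpha)$ |
| Li et al. (2026) | static, unweighted | $(dX)^{1+o(1)}$ |
| Wang et al. (2020) | static, unweighted | $\widetilde O(\sqrt d\,X)\cdot\mathrm{poly}(1/\alpha)$ |
| **Theorem 5.1** | dynamic, weighted | $\widetilde O(\sqrt d\,X)$ |

The improvement has two costs. Our algorithm is randomized and assumes that the updates do not depend on its coins, whereas push is deterministic. It also spends $\widetilde O(m+n/\alpha)$ on preprocessing. Remark 5.2 shows how to postpone this step so that the total never exceeds the push bound by more than logarithmic factors.

**Our Techniques.** Batching reduces the problem to approximating $z=Kx$ for a sparse $x\ge0$. We do this in rounds, each of which halves the current error $\theta$.

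A round first finds the nodes with $z_v>\theta/8$. For this it uses an index of size $\widetilde O(n)$ that represents the range of a random walk from every node and reports which of these walks meet a given set. The current estimate lets us draw a random set that the walk from $v$ meets with probability $\Theta(\min\{1,z_v/\theta\})$. No walk is simulated after preprocessing, which removes the factor $1/\alpha$.

The round then solves a linear system on the nodes it found, using only a sample of their edges. The sampling rates depend on both effective resistances and the size of $z$. An energy estimate for $\log(z+\theta)$ shows that sampling errors do not accumulate along long walks. A second inequality bounds the sample size by $\widetilde O(\sum_v\sqrt{k_v}\,z_v/\theta)$.

**Additional Related Work.** Local push is due to Andersen et al. (2006), with dynamic versions by Zhang et al. (2016) and Zheng et al. (2022). The quantity $g_i$, and sampling from sorted adjacency lists to attain it, appear in the static algorithm of Wang et al. (2020). That algorithm allows directed graphs but treats $\alpha$ as a constant. Solving a diagonally dominant system on a locally discovered set underlies Cui et al. (2026) and Li et al. (2026). They need no preprocessing, but they read every edge incident to that set.

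Our batching is the logarithmic method of Bentley & Saxe (1980). Carmon et al. (2024) give a related reduction from matrix–vector maintenance to estimation. The index combines random ranks (Cohen, 1997), inverted lists of walks (Li et al., 2013), and walks stopped at random terminals (Durfee et al., 2018). Resistance sampling is due to Spielman & Srivastava (2011), and martingale analyses that modify one random edge at a time are used by Li & Schild (2018). Our memory lower bound uses random 2-lifts (Bilu & Linial, 2006) and the many-queries argument for systematic data structures (Chakraborty et al., 2018).

## 2 Preliminaries

**Notation.** The graph is undirected, with no loops or isolated nodes. It has edge weights $w_{uv}>0$, weighted degrees $d_v=\sum_uw_{uv}$ and support degrees $k_v$. We put $P_{uv}=w_{uv}/d_u$, $\beta=1-\alpha$ and $t_+=\max\{t,0\}$. The matrix $K$ is row-stochastic with $K_{ii}\ge\alpha$, so

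$$\alpha\le\nu_i\le g_i\le\alpha h_i .$$

**Friedkin–Johnsen model.** We view the model as an electrical network. Edge $uv$ has conductance $c_{uv}=\beta w_{uv}$, and node $u$ is joined to ground with conductance $\kappa_u=\alpha d_u$. Define

$$(Mf)_u=\kappa_uf_u+\sum_vc_{uv}(f_u-f_v),\qquad \Gamma=M^{-1},\qquad R_{uv}=\Gamma_{uu}+\Gamma_{vv}-2\Gamma_{uv}.$$

Then $z=Kx$ is equivalent to $Mz=b$, where $b_v=\kappa_vx_v$. A vector $f$ is *superharmonic* if $Mf\ge0$.

The *killed walk* moves from $u$ to $v$ with probability $c_{uv}/M_{uu}$ and dies with probability $\kappa_u/M_{uu}$. Let $\chi_Z(v)$ be the probability that the walk from $v$ visits the set $Z$, counting time zero. The following standard facts are proved in Appendix A.

**Lemma 2.1.** *For any nonnegative edge conductances, the following hold.*

1. *If $(Mf)_v\le0$ on a set $S$, and $f\le t$ off $S$ for some $t\ge0$, then $f\le t$ everywhere.*
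2. *If $f$ is superharmonic and $t\ge0$, then $f\ge0$ and $\min\{f,t\}$ is superharmonic. If also $f\ge t$ on $Z$, then $t\chi_Z\le f$.*
3. *$\Gamma_{vu}=\chi_{\{u\}}(v)\,\Gamma_{uu}$, and $|\Gamma_{ou}-\Gamma_{ov}|\le R_{uv}$ for all $o,u,v$.*

**Dynamic problem.** The initial opinions and the updates $(i_t,\Delta_t)$, $1\le t\le T$, are arbitrary but *oblivious*, meaning independent of the algorithm's coins. The updates arrive online, and $q$ is stored explicitly as an array.

**Computational model.** *Work* counts all operations, with real arithmetic at unit cost. Fix a failure probability $\delta\le1/2$ and put

$$\Lambda=\frac{\sum_vd_v}{\min_e w_e},\qquad L=\log\frac{\Lambda}{\alpha\beta\delta}.$$

The notation $\widetilde O$ hides factors polynomial in $L$ and $\log(2+s_{\max}/\tau)$, where $s_{\max}$ bounds the absolute opinions. An event holds *with high probability* if it fails with probability at most $e^{-CL}$, for a constant $C$ as large as we wish.

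We use three algorithmic tools.

- **Linear systems** (Spielman & Teng, 2014; Koutis et al., 2011). Let $F$ be symmetric, positive definite and diagonally dominant, with $N$ nonzeros. With high probability, $F^{-1}b$ can be approximated to relative error $\eta$ in the $F$-norm with work $\widetilde O(N\log(1/\eta))$. If $F\succeq\mathrm{diag}(\kappa)$ and $b_v=\kappa_vx_v$, possibly on a subset of the nodes, then the entrywise error is at most $\eta\sqrt\Lambda\,\|x\|_\infty$.
- **Resistances** (Spielman & Srivastava, 2011). With high probability, work $\widetilde O(m)$ yields overestimates within a factor $2$ of every edge resistance $R_{uv}$ and every resistance to ground $\Gamma_{vv}$. A hat marks a quantity computed from these estimates.
- **Subset sampling** (Bringmann & Panagiotou, 2012). Given random access to sorted probabilities $p_1\ge\dots\ge p_k$, one can select each item $j$ independently with probability $p_j$ in expected work $O(1+\log k+\sum_jp_j)$.

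## 3 Warmup: batching the updates

Let $\omega\in[1,n]^V$ be a vector of node costs. An *$\omega$-estimator* preprocesses the graph and then accepts inputs $x\ge0$ and $\varepsilon>0$ with $\|x\|_\infty/\varepsilon\le4m^2/\alpha$. For each fixed input, it returns with high probability a sparse vector within $\varepsilon$ of $Kx$ in every coordinate. Its work is always $\widetilde O(n^2)$, and in expectation it is

$$\widetilde O\bigl(1+|\mathrm{supp}\,x|+\omega^\top Kx/\varepsilon\bigr).\tag{1}$$

Probabilities and expectations include the coins used in preprocessing.

**Algorithm and invariant.** Compute overestimates $\zeta_i$ of $(K^\top\omega)_i$ within a factor $2$. Give update $(i,\Delta)$ the *mass* $1+\zeta_i|\Delta|/\tau$. A *batch* is a set of updates, stored as its net change $x$ and its total mass. Its level is $\lfloor\log_2(\text{mass})\rfloor$.

Each new update starts a batch, which absorbs any existing batch of its current level until the levels are distinct. There are then two cases.

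- If its mass is below $m$, run the estimator on the positive and negative parts of its net change, and store the difference. Use $\varepsilon=\tau/(4J)$, where $J=\lceil\log_2m\rceil+1$.
- Otherwise discard all batches, and compute a *base vector* within $\tau/2$ of $Ks$ by one global solve. Initialization does the same.

The invariant is that $q$ equals the base vector plus the estimates of the current batches.

**Theorem 3.1.** *Given an $\omega$-estimator, this algorithm satisfies $\|q-z^*\|_\infty\le\tau$ with probability at least $1-\delta$ after each update. Apart from the estimator's preprocessing, its expected work is*

$$\widetilde O\Bigl(m+T+\frac1\tau\sum_t(K^\top\omega)_{i_t}|\Delta_t|\Bigr).$$

Each update is reprocessed only logarithmically often. Errors do not build up over time, because a merged batch is estimated afresh. The proof is in Appendix A.

## 4 Limits on the cost of an update

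The first lower bound counts writes to $q$.

**Theorem 4.1.** *Fix any weighted graph, any $\alpha$, any node $i$ and any $0<\Delta\le\tau$. Every execution that keeps $\|q-z^*\|_\infty\le\tau$ during $T$ copies of the update $(i,\Delta)$ makes at least $\nu_iT\Delta/(3\tau)-n$ writes.*

On regular graphs $\nu_i=1$, so a dependence on the degree needs a different argument. A *$B$-bit algorithm* has read-only access to the adjacency arrays. It retains at most $B$ bits, including $q$, after preprocessing and between updates. Its preprocessing time, its randomness, and its time and memory during an update are unrestricted. We count only *probes* of adjacency entries.

**Theorem 4.2.** *There is a constant $C$ such that the following holds for $\alpha=1/2$. Let $d\ge C\log n$ be a power of two with $4d\mid n$, let $n\le B\le nd/80$, and let $T$ be a multiple of $n$. There is a fixed sequence of $T$ updates, each with $|\Delta_t|\ge\tau$, with this property. Suppose a $B$-bit algorithm is accurate throughout the sequence with probability at least $2/3$ on every unweighted $d$-regular graph with $n$ nodes. Then on one such graph its expected number of probes is*

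$$\Omega\Bigl(\sqrt{\frac{dn}{B}}\;\sum_t\frac{|\Delta_t|}{\tau}\Bigr).$$

The hard graph hides one random sign in each edge of a union of complete bipartite graphs. Updates of size about $\tau\sqrt d$ make the random fluctuations of sums of these signs visible in the equilibrium. The algorithm cannot remember all the sums, so it must keep rereading a constant fraction of the graph. Both theorems are proved in Appendix B.

## 5 Weighted graphs

**Algorithm and invariant.** We construct an $\omega$-estimator for $\omega_v=\sqrt{k_v}$. Fix its input $x\ge0$, and let $b_v=\kappa_vx_v$ and $z=Kx$. Within the estimator, $q$ denotes the current approximation to $z$. Each round starts with the invariant

$$q\ge0,\qquad\|q-z\|_\infty\le\theta .\tag{2}$$

Algorithm 1 uses $r=C_0L$ and $\rho=C_0L^3$ for a large constant $C_0$. The walk indices and the rates $a_{uv}$ are defined below. Preprocessing builds $r$ independent indices for each of the $\lceil\log_2(4m^2/\alpha)\rceil$ possible rounds.

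> **Algorithm 1** ESTIMATE$(x,\varepsilon)$
>
> Set $q\leftarrow0$ and $\theta\leftarrow\|x\|_\infty$. While $\theta>\varepsilon$, set $S\leftarrow$ LOCATE$(q,\theta)$, then $q\leftarrow$ SOLVE$(S,q,\theta)$, then $\theta\leftarrow\theta/2$. Return $q$.
>
> **procedure** LOCATE$(q,\theta)$
>
> 1. Let $U=\{v:q_v\ge2\theta\}$ and $U^+=\{v:q_v\ge7\theta\}$.
> 2. Define, without computing it, $\mu_v=b_v+\sum_{u\in U^+}c_{uv}q_u$ for $v\notin U$, and $\mu_v=0$ on $U$.
> 3. For each of this round's $r$ indices, draw a fresh *seed set* $Z$ and query the index with it. The set $Z$ contains $U$, and contains each $v\notin U$ independently with probability $1-\exp(-\hat\Gamma_{vv}\mu_v/(18\theta))$.
> 4. Return the union of the answers.
>
> **procedure** SOLVE$(S,q,\theta)$
>
> 1. Each $u\in S$ selects each incident edge $uv$ independently with probability $p_{uv}=\min\{1,\,2\rho\,\hat a_{uv}(q_u+2\theta)/\theta\}$. Put $p_{uv}=0$ for $u\notin S$.
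> 2. Give each selected edge $e=uv$ conductance $c_e/p_e$, where $p_e=1-(1-p_{uv})(1-p_{vu})$. Regard the other edges incident to $S$ as deleted. Call the resulting network matrix $\widetilde M$.
> 3. Solve $\widetilde M_{SS}\,q'=b_S$ to entrywise error $\theta/8$. Clip the result to $[0,\|x\|_\infty]$, extend it by zero, and return it.

Combining this estimator with Section 3 gives the main theorem.

**Theorem 5.1.** *For every weighted undirected graph, every $\alpha\in(0,1)$ and every oblivious update sequence, the algorithm satisfies*

$$\|q-z^*\|_\infty\le\tau$$

*with probability at least $1-\delta$ after each update. Preprocessing and initialization take expected work $\widetilde O(m+n/\alpha)$. The expected total work for the updates is*

$$\widetilde O\Bigl(T+\frac1\tau\sum_{t=1}^Tg_{i_t}|\Delta_t|\Bigr),\qquad g_i=\sum_vK_{vi}\sqrt{k_v}.$$

Replacing $\delta$ by $\delta/T$ makes all $T$ answers correct simultaneously.

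**Remark 5.2 (Short sequences).** Let $W_{\rm push}=\tau^{-1}(\sum_vh_v|s^{(0)}_v|+\sum_th_{i_t}|\Delta_t|)$ be the push bound of Anonymous (2026, Theorem 5.1). Run push until its work exceeds $m+n/\alpha$, and only then start our algorithm from the current opinions. A switch implies $m+n/\alpha\le W_{\rm push}$, and always $g\le h$. The expected total work is therefore

$$\widetilde O\Bigl(n+T+\min\Bigl\{W_{\rm push},\ m+\frac n\alpha+\frac1\tau\sum_tg_{i_t}|\Delta_t|\Bigr\}\Bigr).$$

**Walk index.** Rank the nodes by a uniformly random permutation. From each node $v$, run an independent killed walk until it dies or reaches a node of lower rank. In the second case, that node is the *parent* of $v$. Let $\mathrm{seg}(v)$ be the set of nodes visited, including $v$ and excluding its parent. Each node $u$ stores its children and the list of all $v$ with $u\in\mathrm{seg}(v)$.

To answer a query $Z$, scan the lists of the nodes in $Z$. Return the nodes found together with all their descendants, using marks to visit each descendant once.

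**Sampling rates.** For an ordered pair of neighbors, define

$$\ell_{uv}=c_{uv}R_{uv},\qquad\lambda_{uv}=c_{uv}\min\{R_{uv},\Gamma_{uu}\},$$

$$a_{uv}=\frac1{\sqrt{k_u}}+\ell_{uv}\sqrt{\min\{k_u,k_v\}}+\sqrt{\lambda_{uv}}.$$

Preprocessing sorts the edges at each node by $\hat a$ and, separately, by $\hat\ell$.

**Interpretation of the rates.** Send a unit current from any node to ground. By Lemma 2.1, the current from $u$ to $v$ is at most $\lambda_{uv}$. Thus $\lambda_{uv}$ measures how strongly this direction of the edge can influence one output coordinate.

With $y=z+\theta$, accuracy requires a sampling probability of order $\lambda_{uv}y_u\max\{y_u,y_v\}/\theta^2$. This is quadratic in $y/\theta$, while our budget is linear. The rates are chosen so that

$$a_{uv}^2\ge\lambda_{uv},\qquad a_{uv}a_{vu}\ge\ell_{uv}\ge\lambda_{uv},\qquad a_{uv}\ge\ell_{uv}.\tag{3}$$

A probability is at least its own square, so the linear rates $a_{uv}y_u/\theta$ meet the quadratic requirement.

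**Proof overview.** Lemma 5.3 bounds the total sampling rate. Lemmas 5.4 and 5.5 show that LOCATE finds every significant node, at a cost proportional to $\sum_vz_v/\theta$. Lemma 5.6 controls the effect of sampling on each coordinate, and Lemma 5.7 concludes that a round halves the error. The lemmas and Theorem 5.1 are proved in Appendix C. Lemmas 5.5 and 5.7 assume that the resistance estimates are valid.

**Lemma 5.3.** *Every superharmonic $z$ satisfies*

$$\sum_uz_u\sum_{v\sim u}\ell_{uv}\le3\sum_uz_u,\qquad\sum_uz_u\sum_{v\sim u}a_{uv}\le12\sum_u\sqrt{k_u}\,z_u.$$

**Lemma 5.4.** *An index has expected size $O(n\log n)$ and is built in expected work $\widetilde O(m+n/\alpha)$. For fixed $Z$, a query returns each $v$ with probability $\chi_Z(v)$ and takes expected work $\widetilde O(1+\sum_v\chi_Z(v))$.*

**Lemma 5.5.** *Let $q$ satisfy (2) and be independent of this round's indices. With high probability, the output $S$ of LOCATE contains $\{v:z_v>\theta/8\}$. Moreover, $\Pr[v\in S]\le2rz_v/\theta$ for every $v$, and the expected work is*

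$$\widetilde O\Bigl(1+|\mathrm{supp}\,x|+|\mathrm{supp}\,q|+\sum_vz_v/\theta\Bigr).$$

**Lemma 5.6.** *Let $Mz=b\ge0$, $\|z\|_\infty/\theta\le4m^2/\alpha$ and $y=z+\theta$. Keep each edge $e$ independently with probability $p_e$, giving it conductance $c_e/p_e$ if kept. Suppose both orientations $(u,v)$ of every edge satisfy*

$$p_e\ge\min\bigl\{1,\ \rho\,\lambda_{uv}\,y_u\max\{y_u,y_v\}/\theta^2\bigr\}.\tag{4}$$

*Then with high probability the sampled matrix satisfies $\|\widetilde M^{-1}b-z\|_\infty\le\theta/8$.*

**Lemma 5.7.** *In any round in which (2) holds and $S\supseteq\{v:z_v>\theta/8\}$, the output of SOLVE is within $\theta/2$ of $z$ with high probability.*

## 6 Graph classes with matching bounds

**Small arboricity.** When every induced subgraph is sparse, SOLVE can use all edges inside $S$.

**Theorem 6.1.** *On weighted graphs of arboricity $A$, the guarantees of Theorem 5.1 can be achieved with $A\nu_i$ in place of $g_i$.*

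For bounded $A$, this matches Theorem 4.1. It determines the amortized cost of updating each node, up to logarithmic factors, on every weighted tree, planar graph and bounded-degree graph, for every $\alpha$.

**Regular graphs.** To compare with Theorem 4.2, we must avoid storing a rate for every edge.

**Proposition 6.2.** *On unweighted $d$-regular graphs, the algorithm of Theorem 5.1 can be implemented so that it retains $\widetilde O(n)$ numbers besides the adjacency arrays. For the inputs of Theorem 4.2, with $T\le\mathrm{poly}(n)$ and $\delta=1/(3T)$, it retains $n\,\mathrm{polylog}\,n$ bits.*

Here $g_i=\sqrt d$ at every node. So among algorithms with nearly linear memory, the optimal charge on $d$-regular graphs at $\alpha=1/2$ is $\widetilde\Theta(\sqrt d)$. Both statements are proved in Appendix D.

## 7 Conclusion

For oblivious updates on a preprocessed graph, neither the linear dependence on degree nor the factor $1/\alpha$ in the push bound is necessary. The result also applies coordinatewise to vector opinions with diagonal couplings. It does not cover general matrix couplings, for which the maximum principle can fail. We leave open whether the same bound is achievable against adaptive updates or with $\widetilde O(m)$ preprocessing, and whether the factor $\sqrt d$ remains necessary with unrestricted memory.

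## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.1

At a positive maximum $v$ of $f$, we have $(Mf)_v\ge\kappa_vf_v>0$. This proves part 1.

For part 2, apply part 1 to $-f$ to get $f\ge0$. Nonnegative constants are superharmonic. At a node where $\min\{f,t\}$ agrees with one of its two arguments, its neighboring values are no larger than that argument's, so the minimum is superharmonic too. Since $M\chi_Z=0$ off $Z$, part 1 applied to $t\chi_Z-f$ gives the last claim.

For part 3, the vectors $\Gamma e_u$ and $\Gamma_{uu}\chi_{\{u\}}$ agree at $u$, and $M$ maps both to zero elsewhere. They are therefore equal by part 1. Next, $f=\Gamma(e_u-e_v)$ has $Mf\le0$ off $u$, and $f_u=\Gamma_{uu}-\Gamma_{uv}\in[0,R_{uv}]$. Hence $f\le R_{uv}$, and symmetrically $-f\le R_{uv}$. ∎

### A.2 Proof of Theorem 3.1

We have $K^\top\omega=\mathrm{diag}(\kappa)\Gamma\omega$, and all its entries are at least $\alpha$. So one solve with $\eta=\alpha/\mathrm{poly}(\Lambda)$ gives $\zeta$ with high probability. If this solve fails, we skip any inadmissible estimator calls. Each update then costs $\widetilde O(n^2)$, which contributes only $\widetilde O(T)$ to the expectation.

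Condition on a valid $\zeta$. All batches are then fixed independently of the estimator's coins. A batch of mass $W<m$ has

$$|\mathrm{supp}\,x|\le W,\qquad\omega^\top K|x|\le\tau W,\qquad\|x\|_\infty\le m\tau/\alpha.$$

Since $J\le m$, its two estimator calls are admissible. By (1) they cost $\widetilde O(W)$ in expectation. This also pays for adding the estimate to $q$ and later removing it.

Merging two batches of equal level costs $\widetilde O$ of their mass and raises the level by one. So each update takes part in $O(J)$ merges and estimates. A global solve costs $\widetilde O(m)$ and, except at initialization, permanently discards mass at least $m$. The expected work for the updates is thus $\widetilde O$ of their total mass.

At most $J$ batches exist at any time. By a union bound, the error is at most $\tau/2+2J\varepsilon=\tau$ with probability at least $1-\delta$. ∎

## B Proofs for Section 4

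### B.1 Proof of Theorem 4.1

Each update raises $z^*_v$ by $\Delta K_{vi}\le\tau$. If $K_{vi}>0$, one value of $q_v$ is therefore accurate after at most

$$\frac{2\tau}{\Delta K_{vi}}+1\le\frac{3\tau}{\Delta K_{vi}}$$

consecutive updates. Hence $q_v$ changes at least $T\Delta K_{vi}/(3\tau)-1$ times. Sum over $v$. ∎

### B.2 Proof of Theorem 4.2

**The graph.** Let $N=n/4$. Let $\sigma$ be an $N\times N$ block-diagonal matrix whose $d\times d$ blocks contain independent uniform signs. There are left nodes $(i,\pm)$ and right nodes $(j',\pm)$ for $i,j\in[N]$. Whenever $\sigma_{ij}\ne0$, join $(i,a)$ to $(j',a\sigma_{ij})$ for both signs $a$. The graph is $d$-regular. Adjacency arrays are ordered by index, so one probe reveals one sign.

**The updates.** Let $J$ be the least power of two with $J\ge10B/N$. Then $J\le80B/n\le d$, so $J$ divides $d$. Partition the columns into $J$ classes, each with $d/J$ columns in every block. Put $\Delta=\tau\lceil48\sqrt{dJ}\rceil$, and start from $s=0$.

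A *phase* handles the classes in turn. For each class, it sets $s_{(j',\pm)}=\pm\Delta$ for all $j$ in the class, and then undoes these changes. A phase has $n$ updates, and the sequence consists of $T/n$ phases.

**What an accurate answer reveals.** A $d\times d$ random sign matrix has spectral norm $O(\sqrt d)$ except with probability $2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5). For large $C$, all blocks satisfy this bound with probability at least $11/12$. Suppose they do.

Let $x$ be the indicator of a class, consider the moment when that class is fully set, and write $Q=\sigma/(2d)$. By antisymmetry, the equilibrium has values $\pm u_i$ on the left and $\pm v_j$ on the right, where

$$u=Qv,\qquad v=\tfrac\Delta2x+Q^\top u.$$

Thus $u=\frac\Delta2(I-QQ^\top)^{-1}Qx$. Taking Euclidean norms within one block gives

$$\Bigl\|u-\frac\Delta2Qx\Bigr\|_\infty\le\frac\Delta2\cdot\frac{\|Q\|^3}{1-\|Q\|^2}\sqrt{\frac dJ}=O\Bigl(\frac\tau{\sqrt d}\Bigr)\le\tau.$$

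An accurate $q$ therefore satisfies, for every row $i$,

$$\Bigl|(\sigma x)_i-\frac{4d}\Delta\,q_{(i,+)}\Bigr|\le\frac{8d\tau}\Delta\le\frac16\sqrt{\frac dJ}.\tag{5}$$

**Few probes cannot achieve (5).** We now use the unconditioned distribution of $\sigma$. Fix the random tape, a phase, and one of the $2^B$ possible memory states at its start. From that state, the algorithm is a decision tree on the signs. Consider a leaf reached with at most $Nd/4$ probes. Conditioned on this leaf, all outputs are fixed, and the unprobed signs are independent and uniform.

The signs split into $NJ$ groups of size $d/J$, one for each row and class. In at least $NJ/2$ groups, the number $k$ of unprobed signs is at least $d/(2J)$. For such a group, (5) confines the sum of those $k$ signs to a fixed interval of length at most $\sqrt{2k}/3$.

The possible values of the sum are spaced by $2$, and each has probability at most $\min\{1/2,1/\sqrt k\}$. So the interval has probability at most $1/2+\sqrt2/6<3/4$. The groups are disjoint. Hence all the inequalities (5) hold with conditional probability at most

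$$(3/4)^{NJ/2}\le2^{-NJ/5}\le2^{-2B}.$$

Average over leaves and take a union bound over states. The actual execution satisfies all of (5) in this phase using at most $Nd/4$ probes with probability at most $2^{-B}$. Each phase therefore uses more than $Nd/4$ probes with probability at least $2/3-1/12-2^{-B}\ge1/2$.

The expected total is $\Omega(Td)$, and some fixed $\sigma$ attains it. Finally, $\sum_t|\Delta_t|/\tau=O(T\sqrt{dB/n})$, which gives the stated bound. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.3

Fix $u$. The vector $f=\min\{z,z_u\}$ is superharmonic, so $z_u=(\Gamma Mf)_u\ge\Gamma_{uu}(Mf)_u$. Also,

$$(Mf)_u=\kappa_uz_u+\sum_vc_{uv}(z_u-z_v)_+=(Mz)_u+\sum_vc_{uv}(z_v-z_u)_+.$$

Therefore

$$\Gamma_{uu}\sum_vc_{uv}(z_u-z_v)_+\le z_u,\qquad\Gamma_{uu}\sum_vc_{uv}(z_v-z_u)_+\le z_u.\tag{6}$$

Put $\pi_{uv}=c_{uv}(\Gamma_{uu}-\Gamma_{uv})$. Lemma 2.1 and $(M\Gamma)_{uu}=1$ give

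$$0\le\pi_{uv}\le\lambda_{uv},\qquad\ell_{uv}=\pi_{uv}+\pi_{vu},\qquad\sum_v\pi_{uv}\le1.\tag{7}$$

Since $\pi_{uv}\le c_{uv}\Gamma_{uu}$, the second inequality in (6) yields

$$\sum_v\pi_{uv}z_v\le z_u+\sum_v\pi_{uv}(z_v-z_u)_+\le2z_u.$$

Splitting $\ell_{uv}$ as in (7) now proves the first claim.

For the second claim, let $\Phi=\sum_u\sqrt{k_u}z_u$. The first term of $a_{uv}$ contributes exactly $\Phi$. The second contributes at most

$$\sum_u\sqrt{k_u}\,z_u\sum_v\pi_{uv}+\sum_v\sqrt{k_v}\sum_u\pi_{vu}z_u\le3\Phi.$$

For the third term, consider first the neighbors with $z_v\le z_u/2$, where we may assume $z_u>0$. The first inequality in (6) shows that their values $\lambda_{uv}$ sum to at most $2$. By Cauchy–Schwarz, their values $\sqrt{\lambda_{uv}}$ sum to at most $\sqrt{2k_u}$. These pairs contribute at most $\sqrt2\,\Phi$.

Every other ordered pair has $z_u\sqrt{\lambda_{uv}}\le\sqrt{2\ell_{uv}z_uz_v}$. Naming the endpoints of an edge so that $k_u\le k_v$, we have

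$$2\sqrt{\ell_{uv}z_uz_v}\le\frac{z_u}{\sqrt{k_u}}+z_v\ell_{uv}\sqrt{k_u}.$$

The right side sums over edges to at most $\Phi+3\Phi$, by the bounds on the first two terms. So these pairs contribute at most $4\sqrt2\,\Phi$. The total is at most $(4+5\sqrt2)\Phi\le12\Phi$. ∎

### C.2 Proof of Lemma 5.4

Condition on the ranks. Concatenate the walk of $v$, the walk of its parent, and so on. Ranks strictly decrease along this chain, so each piece uses fresh randomness. By the strong Markov property, the concatenation is a killed walk from $v$. Its law is the same for every ranking, so it is independent of the ranks.

A query returns $v$ exactly when the segment of $v$ or of one of its ancestors meets $Z$. This is the event that the concatenated walk visits $Z$, which has probability $\chi_Z(v)$.

The $j$th distinct node of this walk lies in $\mathrm{seg}(v)$ exactly when $v$ has the lowest rank among the first $j$ distinct nodes. Given the walk, this has probability $1/j$. Hence

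$$\mathbb E\,|\mathrm{seg}(v)\cap Z|\le(1+\log n)\,\chi_Z(v).$$

Taking $Z=V$ bounds the size. A query scans $\sum_v|\mathrm{seg}(v)\cap Z|$ list entries and then does work proportional to its output, which gives the query bound.

Each of the $n$ walks takes at most $1/\alpha$ steps in expectation. A step is a binary search in precomputed prefix sums of edge weights. ∎

### C.3 Proof of Lemma 5.5

By (2), we have $z\ge\theta$ on $U$ and $z<3\theta$ off $U$. Likewise $z\ge6\theta$ on $U^+$ and $z<8\theta$ off $U^+$.

**Two comparisons.** Let $f=\min\{z,3\theta\}$, which is superharmonic. For $v\notin U$,

$$(Mf)_v=b_v+\sum_uc_{uv}(z_u-3\theta)_+.$$

For $u\in U^+$, we have $z_u-3\theta\ge q_u-4\theta\ge q_u/3$. Thus $\mu\le3Mf$ everywhere, and

$$\Gamma\mu\le3\min\{z,3\theta\}.\tag{8}$$

Next let $z'$ equal $z-q$ on $U^+$ and $z$ elsewhere. Then $z'\le8\theta$ everywhere, and $Mz'=\mu$ off $U$. Apply Lemma 2.1(1) to $z'-\Gamma\mu-8\theta\chi_U$ to obtain

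$$z_v\le8\theta\chi_U(v)+(\Gamma\mu)_v\qquad(v\notin U).\tag{9}$$

**The probability of being reported.** Let $P_v=\mathbb E_Z\,\chi_Z(v)$. By Lemma 5.4, this is the probability that one query returns $v$.

Put $\phi_u=\Gamma_{uu}\mu_u/(18\theta)$, and let $Y$ be the sum of $\phi_u$ over the distinct nodes visited by a killed walk. Lemma 2.1(3) and (8) give

$$\mathbb E_vY=\frac{(\Gamma\mu)_v}{18\theta}\le\frac12.$$

Order the pairs in $Y^2$ by first visit, and apply the strong Markov property at the earlier one:

$$\mathbb E_vY^2\le2\sum_u\chi_{\{u\}}(v)\,\phi_u\,\mathbb E_uY\le\mathbb E_vY.$$

Given the walk, it meets $Z\setminus U$ with probability between $1-e^{-Y}$ and $2Y$. Since $1-e^{-Y}\ge Y-Y^2/2$, we get $P_v\ge(\Gamma\mu)_v/(36\theta)$. Also $P_v\ge\chi_U(v)$. So (9) gives $P_v\ge z_v/(44\theta)$ off $U$, while $P_v=1$ on $U$.

A node with $z_v>\theta/8$ is therefore missed by all $r$ independent queries with probability at most $e^{-r/352}$. A union bound proves the first claim.

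In the other direction, Lemma 2.1(2) and (8) give

$$P_v\le\chi_U(v)+2\,\mathbb E_vY\le2z_v/\theta.$$

This proves the bound on $\Pr[v\in S]$. With Lemma 5.4, it also bounds the query work.

**Drawing the seeds.** Use one independent coin for each summand of $\mu_v$, and put $v$ in $Z$ if any of them succeeds. A summand $t$ gets success probability $1-\exp(-\hat\Gamma_{vv}t/(18\theta))$. This gives the required distribution. There are at most $|\mathrm{supp}\,x|$ nonzero summands $b_v$.

For $u\in U^+$ and $v\notin U$, Lemma 2.1 gives $\Gamma_{uv}/\Gamma_{uu}\le z_v/z_u\le1/2$. Hence $R_{uv}\ge\Gamma_{vv}$, and the coin for $c_{uv}q_u$ has success probability at most

$$\min\{1,\hat\ell_{uv}q_u/\theta\}.$$

Each $u\in U^+$ proposes neighbors with these probabilities by subset sampling. It discards proposals in $U$, and accepts each other proposal with the ratio of the desired probability to the proposal probability. Since $q_u\le2z_u$ on $U^+$, Lemma 5.3 bounds the expected work by $\widetilde O(\sum_vz_v/\theta)$. ∎

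### C.4 Two energy estimates

**Lemma C.1.** *Consider any nonnegative edge conductances, with the ground conductances $\kappa$ unchanged. Fix a node $o$, let $\gamma=M^{-1}e_o$, and let $y\ge\theta>0$ be superharmonic. Then*

$$\sum_u\gamma_u\sum_vc_{uv}\frac{(y_u-y_v)^2}{y_u\max\{y_u,y_v\}}\le2+2\log\frac{y_o}\theta,\tag{10}$$

$$\sum_{\{u,v\}}c_{uv}\frac{(\gamma_u-\gamma_v)^2}{\max\{\gamma_u,\gamma_v\}}\le\log\Lambda.\tag{11}$$

*The sums range over the component of $o$, on which $\gamma>0$.*

*Proof.* Since $M\mathbf 1=\kappa$, we have $\sum_u\kappa_u\gamma_u=1$.

Put $\varphi=\log(y/\theta)\ge0$ and $\psi(t)=t-1-\log t$. Direct expansion gives

$$\sum_vc_{uv}\,\psi(y_v/y_u)=\kappa_u-\frac{(My)_u}{y_u}+(M\varphi)_u-\kappa_u\varphi_u\le\kappa_u+(M\varphi)_u.$$

Multiply by $\gamma_u$ and sum over $u$. The right side becomes $1+\varphi_o$. Now (10) follows from

$$\psi(t)=\int_1^t\frac{s-1}s\,ds\ge\frac{(t-1)^2}{2\max\{1,t\}}.$$

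The left side of (11) is at most

$$\sum_{\{u,v\}}c_{uv}(\gamma_u-\gamma_v)(\log\gamma_u-\log\gamma_v)=\sum_u(\mathbf 1_{u=o}-\kappa_u\gamma_u)\log\gamma_u=\sum_u\kappa_u\gamma_u\log\frac{\gamma_o}{\gamma_u}.$$

By Jensen's inequality, this is at most $\log(\gamma_o\sum_u\kappa_u)$. Since $\gamma_o\le1/\kappa_o$, it is at most $\log\Lambda$. ∎

### C.5 Proof of Lemma 5.6

Let $N$ be the number of edges with $p_e<1$. Reveal their outcomes in uniformly random order. Let $M_t$ be the matrix after $t$ outcomes, with unrevealed edges at their original conductances, and put $z^t=M_t^{-1}b$. Call time $t$ *good* if

$$M_t\succeq M/2\qquad\text{and}\qquad\|z^t-z\|_\infty\le\theta/8.$$

Time $0$ is good. We show that with high probability every time is good.

**The spectral condition.** For an edge with $p_e<1$, (4) and (7) give

$$\frac{\ell_e}{p_e}\le\frac{2\theta^2}{\rho\,y_uy_v}\le\frac2\rho.\tag{12}$$

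We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $n\times n$ matrices have norm at most $\epsilon$ and their means sum to $I$, then their sum is $\succeq I/2$ except with probability $ne^{-1/(8\epsilon)}$.

For a fixed order and time, apply it to $M^{-1/2}M_tM^{-1/2}$, splitting the deterministic part into small equal pieces. By (12) we may take $\epsilon=2/\rho$. So the spectral condition holds at all times, except with probability $mne^{-\rho/16}$.

**One step.** Fix a node $o$ and condition on the history up to a good time $t<N$. Put $\gamma=M_t^{-1}e_o$ and $\bar y=z^t+\theta$. Then $\bar y$ is superharmonic for $M_t$, and $\theta\le\bar y\le9y/8$.

Orient each unrevealed edge $e=(u,v)$ so that $\gamma_u\ge\gamma_v$. Define

$$f_e=c_e(\gamma_u-\gamma_v),\qquad D_e=|\bar y_u-\bar y_v|,\qquad Y_e=\bar y_u\max\{\bar y_u,\bar y_v\},$$

and let $\ell^t_e$ be the value of $\ell_e$ in the network $M_t$. Clearly $f_e\le c_e\gamma_u$. Since $M_t^{-1}\preceq2\Gamma$, we have $\ell_e^t\le2\ell_e$, and Lemma 2.1(3) gives $f_e\le2\lambda_{uv}$. Therefore (4) and (12) imply

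$$\frac{f_e}{p_e}\le\frac{4\theta^2}{\rho Y_e},\qquad\frac{\ell_e^t}{p_e}\le\frac{8\theta^2}{\rho\,\bar y_u\bar y_v}\le\frac{8\theta}{\rho\sqrt{Y_e}}\le\frac8\rho.\tag{13}$$

Revealing $e$ changes its conductance by $\xi c_e$, where $\mathbb E\xi=0$, $|\xi|\le1/p_e$ and $\mathbb E\xi^2\le1/p_e$. By the Sherman–Morrison formula, the change in $z^t_o$ is

$$X=-\frac{\xi}{1+\xi\ell_e^t}\,f_e\,(\bar y_u-\bar y_v).$$

The denominator is at least $1/2$ by (13). Also,

$$\frac{\xi}{1+\xi\ell_e^t}=\xi-\frac{\xi^2\ell_e^t}{1+\xi\ell_e^t}.$$

Combining these facts with (13) and $D_e/Y_e\le1/\theta$ gives

$$|X|\le\frac{8\theta}\rho,\qquad\mathbb E[X^2\mid e]\le\frac{16\theta^2}\rho\cdot\frac{c_e\gamma_uD_e^2}{Y_e},\qquad\bigl|\mathbb E[X\mid e]\bigr|\le\frac{16\theta}\rho\cdot\frac{f_eD_e}{\sqrt{Y_e}}.$$

**Summing the steps.** Unrevealed edges have conductance $c_e$ in $M_t$, and those outside the component of $o$ have $X=0$. Apply Lemma C.1 to $M_t$ and $\bar y$, noting that $\log(\bar y_o/\theta)=O(L)$. Summing over the unrevealed edges in that component, (10) gives

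$$\sum_e\frac{c_e\gamma_uD_e^2}{Y_e}=O(L).$$

Cauchy–Schwarz and (11) then give

$$\sum_e\frac{f_eD_e}{\sqrt{Y_e}}\le\Bigl(\sum_e\frac{f_e^2}{c_e\gamma_u}\Bigr)^{1/2}\Bigl(\sum_e\frac{c_e\gamma_uD_e^2}{Y_e}\Bigr)^{1/2}=O(L).$$

The next edge is uniform among $N-t$ edges, and $\sum_{t<N}1/(N-t)=O(L)$. Stop the process at the first time that is not good, or at time $N$. Every step taken starts at a good time. Thus the conditional means of the steps have total absolute value $O(\theta L^2/\rho)\le\theta/16$. Their conditional variances sum to $O(\theta^2L^2/\rho)$.

Freedman's inequality (Freedman, 1975) applies to a martingale with steps bounded by $s$ and conditional variances summing to at most $v$. It bounds the probability of a deviation of at least $a$ by $2\exp(-a^2/(2v+2as/3))$. Apply it to the centered steps, with $s=16\theta/\rho$ and $a=\theta/16$. Since $\rho=C_0L^3$, we get $|z^t_o-z_o|\le\theta/8$ at the stopping time, except with probability $e^{-\Omega(C_0L)}$.

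Take a union bound over $o$ and include the spectral event. With high probability, the stopping time is itself good. It must then equal $N$, which proves the lemma. ∎

### C.6 Proof of Lemma 5.7

Edges with no endpoint in $S$ are unchanged, so for the analysis they have $p_e=1$. We verify (4) for every edge with $p_e<1$. Each of its endpoints $u\in S$ has $p_{uv}<1$, and $q_u+2\theta\ge y_u$. Hence

$$p_e\ge p_{uv}\ge2\rho\,a_{uv}y_u/\theta.$$

Suppose both endpoints lie in $S$. Then $p_e\ge\max\{p_{uv}^2,\,p_{uv}p_{vu}\}$, and (3) gives (4).

Suppose instead that $u\in S$ and $v\notin S$. Then $y_v\le9\theta/8\le9y_u/8$. For the orientation $(u,v)$, the required probability is at most

$$\tfrac98\,\rho\lambda_{uv}y_u^2/\theta^2\le p_{uv}^2\le p_e.$$

For the orientation $(v,u)$, it is at most

$$\tfrac{81}{64}\,\rho\,\ell_{uv}y_u/\theta\le p_{uv}\le p_e.$$

In every round $\|z\|_\infty/\theta\le\|x\|_\infty/\varepsilon\le4m^2/\alpha$. So by Lemma 5.6, $\tilde z=\widetilde M^{-1}b$ is within $\theta/8$ of $z$ with high probability.

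Let $q'$ be the exact solution on $S$, extended by zero. Then $\widetilde M(\tilde z-q')=0$ on $S$, and $0\le\tilde z-q'\le\theta/4$ off $S$. Lemma 2.1(1) gives $\|\tilde z-q'\|_\infty\le\theta/4$. Including the solver's error, the total is at most $\theta/8+\theta/4+\theta/8=\theta/2$. Clipping cannot increase it, because $0\le z\le\|x\|_\infty$. ∎

### C.7 Proof of Theorem 5.1

The invariant (2) holds initially because $0\le z\le\|x\|_\infty$. For a fixed input $x$, the vector $q$ entering a round is independent of that round's indices, since different rounds use different indices. Lemmas 5.5 and 5.7 therefore preserve (2) through all $O(L)$ rounds with high probability. The final error is at most $\varepsilon$.

Condition on valid resistance estimates and on a vector $q$ satisfying (2) at the start of a round. Put $A_u=\sum_{v\sim u}a_{uv}\ge1$. Given $S$, selecting the edges, forming $\widetilde M_{SS}$ and solving take expected work

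$$\widetilde O\Bigl(1+\frac1\theta\sum_{u\in S}A_u(z_u+3\theta)\Bigr).$$

Lemmas 5.5 and 5.3 give

$$\mathbb E\sum_{u\in S}A_u(z_u+3\theta)\le(1+6r)\sum_uA_uz_u\le12(1+6r)\sum_u\sqrt{k_u}\,z_u.$$

Lemma 5.5 bounds the work of LOCATE. Its term $|\mathrm{supp}\,q|$ is charged to the preceding round.

Any round can be executed with $\widetilde O(n^2)$ work, even if the conditioning fails; in that case we cap acceptance ratios at $1$. Failures thus add only $\widetilde O(1)$ to the expectation. Since $\theta>\varepsilon$ in every round, (1) holds with $\omega_v=\sqrt{k_v}$.

Preprocessing consists of estimating resistances, sorting, and building $O(L^2)$ indices. It takes expected work $\widetilde O(m+n/\alpha)$. Finally, $K^\top\omega=g$, so Theorem 3.1 completes the proof. The term $\widetilde O(m)$ in that theorem is spent at initialization. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

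Repeatedly delete a node of minimum support degree, orienting its remaining edges outward. This takes $O(m)$ work and gives out-degrees below $2A$.

Replace SOLVE by solving $M_{SS}q'=b_S$ to error $\theta/8$ and clipping as before. The diagonal entries $d_v$ are precomputed. The off-diagonal entries are found by scanning the outgoing edges of $S$. This costs $\widetilde O(A|S|)$.

If $z\le\theta/8$ off $S$, Lemma 2.1(1) shows that the exact solution is within $\theta/8$ of $z$. So the invariant is preserved. Lemma 5.5 gives $\mathbb E|S|=\widetilde O(\sum_vz_v/\theta)$ and bounds the work of LOCATE. The argument of Appendix C.7 now yields an $\omega$-estimator with $\omega=A\mathbf 1$. Apply Theorem 3.1. ∎

### D.2 Proof of Proposition 6.2

Here $P$ is symmetric and $\Gamma=d^{-1}(I-\beta P)^{-1}$. Every eigenvalue $t$ of $P$ satisfies $\beta t\le1/2$ or $4t^2\ge1$. Hence

$$\Gamma\preceq\frac2dI+4P^2\Gamma.$$

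Write $\mathbf b_e=e_u-e_v$ for an edge $e=uv$. Then

$$\ell_e\le\frac4d+4\beta\,\mathbf b_e^\top P^2\Gamma\,\mathbf b_e.$$

We have $\beta\sum_e\mathbf b_e\mathbf b_e^\top\preceq M$ and $P^2\Gamma\succeq0$. So the second terms are nonnegative and sum to at most $4\,\mathrm{tr}(P^2)=4n/d$. At most $n$ edges therefore have $\ell_e>8/d$, and at most $n$ have $\hat\ell_e>16/d$.

Store these exceptional edges, with their rates, in sorted lists. Every other edge has $\ell_e\le16/d$ and $1/\sqrt d\le a_{uv}\le21/\sqrt d$. For these, use the common values $\hat\ell=16/d$ and $\hat a=21/\sqrt d$, and sample directly from the adjacency arrays, ignoring exceptional entries. The values remain overestimates, and the resulting sums in Lemma 5.3 grow by at most a constant factor.

Rebuild the entire collection of walk indices until its total size is at most twice the bound on its expectation from Lemma 5.4. This conditions on one event of probability at least $1/2$, so it at most doubles failure probabilities and expected work. The remaining state consists of the estimates $\hat\Gamma_{vv}$, the charges, $s$, $q$, the base vector, and $O(\log m)$ batches with $O(n)$ entries each. In total, $\widetilde O(n)$ numbers are retained.

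In Theorem 4.2, every opinion is an integer multiple of $\tau$ of magnitude $O(d\tau)$. Compute each stored approximation with half its allowed error, and round it within the other half. Every retained number then needs $O(\log n)$ bits, with opinions and estimates measured in units of $\tau$. Finally, $L=O(\log n)$ when $\alpha=1/2$, $T\le\mathrm{poly}(n)$ and $\delta=1/(3T)$. ∎
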